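# Hadamard and Tykhonov well-posedness of generalized vector equilibrium problems: the role of the ordering cone

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we determine when Hadamard well-posedness of a generalized vector equilibrium problem forces its feasible approximate solutions to converge. We use the bounded rationality model of Deng and Xiang, whose bifunctions are bounded and $C$-upper semicontinuous, with a finite-dimensional ordering cone $C$. The implication holds on all metric spaces if and only if the faces of $C$ have a retraction property, which we call facial stability. Every cone of dimension at most three has this property. So does every semialgebraic cone and, more generally, every cone definable in an o-minimal structure. An explicit cone in $\mathbb R^4$ does not. For that cone, a problem all of whose points are feasible can be Hadamard well-posed without being Levitin-Polyak well-posed.

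**MSC:** 49K40; 90C31; 03C64

**Keywords:** well-posedness; generalized vector equilibrium problems; bounded rationality model; ordering cone; o-minimal structure

## 1 Introduction

Hadamard well-posedness concerns exact solutions of nearby problems, while Tykhonov and Levitin-Polyak well-posedness concern approximate solutions of the given problem. For scalar minimization, the relations between these notions are classical (see [1, 2]). Yang and Yu [3] gave a unified approach covering Nash equilibria and fixed points, and Yu *et al.* [4] treated Ky Fan points and quasi-variational inequalities. The usual way to pass from the Hadamard type to the Tykhonov type is to exhibit an approximate solution as an exact solution of a nearby problem.

For vector equilibrium problems, sufficient conditions and metric characterizations of both types are available (see, e.g., [5, 6]). Deng and Xiang [7] combined nonlinear scalarization with the bounded rationality model of [8]. They defined a notion of well-posedness which implies both types, and proved that every problem on a compact metric space has its generalized form. It is natural to ask whether, without compactness, Hadamard well-posedness already implies the unified notion. One must restrict attention to feasible approximate solutions (Remark 3.1), and then the scalar case follows by truncation. In the vector case, however, the bifunctions of [7] must vanish on the diagonal and are only $C$-upper semicontinuous. Adding a constant violates the first requirement, and truncating by means of the scalarization function can violate the second. We know of no earlier work on whether this obstacle is real.

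We show that the answer depends on the cone. For finite-dimensional cones, Theorem 4.1 gives a necessary and sufficient condition for the implication. Theorem 4.2 verifies it in dimension at most three and for all definable cones, including the polyhedral, second-order, semidefinite, copositive and exponential cones. Theorem 4.3 shows that it can fail in dimension four. The condition is modeled on Clapp's approximate neighborhood retracts [9], but it requires maps whose $k$th component depends only on the first $k$ variables. The Łojasiewicz-Kurdyka gradient retraction [10] need not have this form, so we develop a non-anticipative version of its finite-length argument. Finally, we specialize to scalar generalized equilibrium problems.

## 2 Preliminaries

Throughout, $Y\ne\{0\}$ is a finite-dimensional real vector space, $C\subset Y$ is a closed, convex, pointed cone, and $e\in\operatorname{int}C$. We write $u\le v$ if $v-u\in C$, and $u\ll v$ if $v-u\in\operatorname{int}C$. All norms on $Y$ being equivalent, we use
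$$\|u\|=\min\{t:-te\le u\le te\}.$$

Given a metric space $(X,d)$ and mappings $G:X\rightrightarrows X$ and $\varphi:X\times X\to Y$, the problem (GVEP) asks for a point $x\in G(x)$ with
$$\varphi(x,y)\notin-\operatorname{int}C,\quad\forall y\in G(x).$$
The case $Y=\mathbb R$, $C=[0,+\infty)$, $e=1$ is denoted by (GEP).

Let $\xi_e(u)=\inf\{t:u\le te\}$ be the nonlinear scalarization function, and put
$$\theta(u)=-\xi_e(-u)=\max\{t:te\le u\}.$$
The function $\theta$ is nondecreasing, positively homogeneous and 1-Lipschitz. Moreover, $\theta(u+te)=\theta(u)+t$, $C=\{\theta\ge0\}$ and $\operatorname{int}C=\{\theta>0\}$.

Fix a linear functional $p$, positive on $C\setminus\{0\}$, with $p(e)=1$. The base $B=\{c\in C:p(c)=1\}$ is compact and convex. With $\kappa=\max_{b\in B}\|b\|\ge1$, we have
$$|p(u)|\le\|u\|\quad(u\in Y),\qquad \|c\|\le\kappa p(c)\quad(c\in C).$$

A mapping $c$ from a metric space $Z$ to $Y$ is *$C$-lower semicontinuous* ($C$-lsc) if, for all $z_0\in Z$ and $\eta>0$, we have $c(z)\ge c(z_0)-\eta e$ near $z_0$. It is *$C$-upper semicontinuous* ($C$-usc) if $-c$ is $C$-lsc. The next lemma is immediate from these definitions.

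**Lemma 2.1**

(i) *Finite sums of $C$-lsc mappings are $C$-lsc. If $c$ is $C$-lsc and $g$ is continuous, then $p\circ c$ is lower semicontinuous and $\{z:g(z)\ll c(z)\}$ is open.*

(ii) *If $U$ is open and $g:U\to C$ is continuous, then its extension by zero, written $1_Ug$, is $C$-lsc.*

(iii) *A mapping whose restrictions to the members of a locally finite closed cover are $C$-usc is $C$-usc.*

(iv) *Let $\psi_0$ be $C$-usc on $Z$, let $\psi_1$ be $C$-usc on a closed set $A\subset Z$, and let $\psi_1\ge\psi_0$ on the boundary of $A$. Then the mapping equal to $\psi_1$ on $A$ and to $\psi_0$ elsewhere is $C$-usc.*

We also use Browder's selection argument [11].

**Lemma 2.2** *Let $S(z)$, $z\in Z$, be convex subsets of a normed space. Suppose that for each $z_0$ some vector belongs to $S(z)$ for all $z$ near $z_0$. Then $S$ has a locally Lipschitz selection.*

*Proof* Combine these vectors by a locally finite, locally Lipschitz partition of unity. □

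Finally, *definable* means definable with parameters in a fixed o-minimal expansion of the real field. Semialgebraic sets are always definable.

**Lemma 2.3** ([12])

(i) *A definable subset of $\mathbb R$ contains or misses some interval $(0,t_1)$. A definable real function on $(0,t_1)$ is $C^1$ and monotone near $0$, and its derivative is definable.*

(ii) *A definable family of nonempty sets has a definable selection.*

(iii) *Every closed definable subset of $\mathbb R^m$ is the zero set of a definable $C^1$ function on $\mathbb R^m$.*

## 3 Bounded rationality model and definition of facial stability

Following [7], let $\Lambda(X)$ consist of the pairs $\lambda=(\varphi,G)$ such that:

- $\varphi$ is bounded, $C$-usc on $X\times X$, and zero on the diagonal;
- $G$ is continuous with nonempty compact values;
- the corresponding (GVEP) has a solution.

With $h$ the Hausdorff distance, convergence is defined by the possibly infinite distance
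$$\rho(\lambda_1,\lambda_2)=\sup_{x,y}\|\varphi_1(x,y)-\varphi_2(x,y)\|+\sup_xh(G_1(x),G_2(x)).$$
The feasible set and the rationality function are
$$f(\lambda)=\{x:x\in G(x)\},\qquad \Phi(\lambda,x)=\sup_{y\in G(x)}\theta(-\varphi(x,y)).$$
Thus $\Phi\ge0$ at feasible points, and the solution set is $E(\lambda)=\{x\in f(\lambda):\Phi(\lambda,x)=0\}$. Put
$$E(\lambda,\epsilon)=\{x:d(x,f(\lambda))\le\epsilon,\ \Phi(\lambda,x)\le\epsilon\}.$$

**Definition 3.1** Let $\lambda\in\Lambda(X)$.

(i) $\lambda$ is *generalized Hadamard well-posed* (GH-wp) if, whenever $\lambda_n\to\lambda$ and $x_n\in E(\lambda_n)$, a subsequence of $\{x_n\}$ converges to a point of $E(\lambda)$.

(ii) $\lambda$ is *feasibly G-wp* if the same conclusion holds whenever $\lambda_n\to\lambda$, $x_n\in f(\lambda_n)$ and $\Phi(\lambda_n,x_n)\to0$.

(iii) $\lambda$ is *Hadamard well-posed* (H-wp) if it is GH-wp and $E(\lambda)$ is a singleton.

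(iv) $\lambda$ is *Levitin-Polyak well-posed* (LP-wp) if $E(\lambda)=\{x\}$ and $x_n\to x$ whenever $x_n\in E(\lambda,\epsilon_n)$ with $\epsilon_n\to0$.

Notions (i), (iii) and (iv) are those of [7]. Notion (ii) is the unified notion of [7] restricted to feasible sequences; for $\lambda_n=\lambda$ it gives generalized Tykhonov well-posedness.

Let $\Lambda_c(\mathbb R^m)\subset\Lambda(\mathbb R^m)$ consist of the problems with convex-valued $G$. The phrase *relative to $\Lambda_c$* means that the $\lambda_n$ are taken from this subspace.

**Remark 3.1** Without feasibility, H-wp does not imply LP-wp even for (GEP). Let $X=\{0\}\cup\{n,n+1/n:n\ge2\}$. Put $G(n)=\{0,n\}$ and $\varphi(n,0)=-1$ for integers $n\ge2$, and let $G=\{0\}$ and $\varphi=0$ otherwise. Then $E(\lambda')=\{0\}$ whenever $\rho(\lambda',\lambda)<1$, but $n+1/n\in E(\lambda,1/n)$.

Next, we state the condition on the cone. For $N\ge1$ and $\epsilon\ge0$, let
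$$\Gamma_N(\epsilon)=\{b\in B^N:\theta(b_1+\dots+b_N)\le\epsilon\},\qquad\Gamma_N=\Gamma_N(0).$$
These sets are compact, and $\Gamma_N$ consists of the tuples lying in a common proper face of $C$.

A mapping $r$ between subsets of $Y^N$ is *triangular* if it is continuous and $r_k(b)$ depends only on $b_1,\dots,b_k$ for each $k$. Its *displacement* is $\sup_{b,k}\|r_k(b)-b_k\|$.

**Definition 3.2** The cone $C$ is *facially stable* if, for all $N\ge1$ and $\delta>0$, there exist $\epsilon>0$ and a triangular mapping $\Gamma_N(\epsilon)\to\Gamma_N$ of displacement at most $\delta$.

The following two lemmas connect this property with semicontinuous mappings.

**Lemma 3.1** *Let $C$ be facially stable and $M,\delta>0$. There is $\epsilon>0$ with the following property. For every metric space $Z$ and every $C$-lsc mapping $c:Z\to\operatorname{int}C$ with $\|c\|\le M$ and $\theta\circ c\le\epsilon$, there is a $C$-lsc mapping $c':Z\to\partial C$ such that $\|c'-c\|\le\delta$, and $c'(z)=0$ whenever $p(c(z))\le\epsilon$.*

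*Proof* Put $\tau=\delta/(2\kappa)$ and choose $N$ with $N\tau\ge M$. Take a triangular mapping $r:\Gamma_N(\epsilon_1)\to\Gamma_N$ of displacement at most $\delta/(2N\tau)$, and set $\epsilon=\min\{\tau,\tau\epsilon_1/N\}$.

The sets $U_k=\{p\circ c>k\tau\}$ are open and decreasing, with $U_0=Z$ and $U_N=\emptyset$. We construct continuous mappings $b_k:U_k\to B$ such that
$$c_k:=c-\tau(b_1+\dots+b_k)\gg0\quad\text{on }U_k. \tag{1}$$
Start with $c_0=c$. Given $c_{k-1}$, let $S(z)=\{b\in B:\tau b\ll c_{k-1}(z)\}$ for $z\in U_k$. Since $p\circ c_{k-1}>\tau$ on $U_k$, the vector $c_{k-1}(z_0)/p(c_{k-1}(z_0))$ belongs to $S(z_0)$. By Lemma 2.1(i), it belongs to $S(z)$ for $z$ near $z_0$. Lemma 2.2 provides $b_k$.

For $z\in U_k$, $k\ge1$, consider the $N$-tuple
$$b^k(z)=(b_1(z),\dots,b_k(z),b_k(z),\dots,b_k(z)).$$
By (1), its sum is at most $(N/\tau)c(z)$, so $b^k(z)\in\Gamma_N(\epsilon_1)$. Define
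$$c'=\tau\sum_{k=1}^{N}1_{U_k}\,(r_k\circ b^k).$$
This mapping is $C$-lsc by Lemma 2.1. Outside $U_1$ we have $c'=0$ and $\|c\|\le\kappa\tau$.

If $z\in U_k\setminus U_{k+1}$ with $k\ge1$, triangularity gives $c'(z)=\tau\sum_{j\le k}r_j(b^k(z))$. This point lies in $\partial C$ because $r(b^k(z))\in\Gamma_N$. Also $p(c_k(z))\le\tau$, and hence
$$\|c'(z)-c(z)\|\le k\tau\frac{\delta}{2N\tau}+\kappa\tau\le\delta.\qquad\square$$

**Lemma 3.2** *Suppose that $C$ is not facially stable. Then there are $m\in\mathbb N$, $L\ge1$, $\delta\in(0,1/4]$ and, for each $\epsilon>0$, a $C$-lsc mapping $c_\epsilon:\mathbb R^m\to C$ with*
$$c_\epsilon(0)=0,\qquad\|c_\epsilon\|\le L,\qquad\theta\circ c_\epsilon\le\epsilon,$$
*such that no $C$-lsc mapping $c'$ from a neighborhood of $0$ to $Y$ satisfies*
$$c'(0)=0,\qquad\theta\circ c'\le0,\qquad\|c'-c_\epsilon\|<\delta. \tag{2}$$

*Proof* First, there exist $N$ and $\delta_0\in(0,1]$ with the following property:

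(∗) For every $\epsilon>0$ there is $\eta>0$ such that no triangular mapping $\Gamma_N(\epsilon)\to\Gamma_N(\eta)$ has displacement at most $\delta_0$.

Otherwise, for any $N$ and $\delta_0\in(0,1]$ we could choose positive $\epsilon_j\to0$ and triangular mappings $\Gamma_N(\epsilon_j)\to\Gamma_N(\epsilon_{j+1})$ of displacement at most $2^{-j}\delta_0$, $j\ge1$. Their compositions would converge uniformly to a triangular mapping $\Gamma_N(\epsilon_1)\to\Gamma_N$ of displacement at most $\delta_0$. Thus $C$ would be facially stable.

Identify $Y^N$ with $\mathbb R^m$, and put $L=\kappa N$ and $\delta=\delta_0/(2+2\kappa)$. Let $\pi:Y\to B$ be a continuous retraction, and let $\beta(u)=\pi(u/p(u))$ for $p(u)>0$. The sets
$$V_k=\{z\in Y^N:p(z_1),\dots,p(z_k)>0,\ \theta(\beta(z_1)+\dots+\beta(z_k))<\epsilon\}$$
are open and decreasing. Therefore
$$c_\epsilon(z)=\sum_{k=1}^N1_{V_k}(z)\beta(z_k)$$
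is $C$-lsc and has the three listed properties.

Suppose that $c'$ satisfies (2) on an open neighborhood $D$ of $0$, and let $0<\eta<\delta$. For $b\in\Gamma_k(\epsilon/2)$ and positive numbers $t_j$ to be chosen, write
$$z^k(b)=(t_1b_1,\dots,t_kb_k,0,\dots,0).$$
Then $c_\epsilon(z^k(b))=b_1+\dots+b_k$. Deleting the last entry maps $\Gamma_k(\epsilon/2)$ into $\Gamma_{k-1}(\epsilon/2)$, so functions on the latter set may be regarded as functions on the former.

Starting from $z^0=0$ and $g_0=-\eta e\ll c'(0)$, we choose $t_k$ and continuous $g_k:\Gamma_k(\epsilon/2)\to Y$ such that $z^k(b)\in D$ and
$$g_{k-1}(b)\ll g_k(b)\ll c'(z^k(b)),\qquad\|g_k(b)-(b_1+\dots+b_k)\|<\delta. \tag{3}$$
For the inductive step, the set
$$\{(b,z)\in\Gamma_k(\epsilon/2)\times D:g_{k-1}(b)\ll c'(z)\}$$
is open and contains the compact graph of $z^{k-1}$. Hence it contains the graph of $z^k$ if $t_k$ is small. Given $b^0$, the constant vector $c'(z^k(b^0))-se$, with $s>0$ small, satisfies the conditions on $g_k(b)$ in (3) at $b^0$, and therefore near $b^0$. These conditions are convex, so Lemma 2.2 provides $g_k$.

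Put $a_k=g_k-g_{k-1}\in C$. Then $\|a_k-b_k\|<2\delta\le1/2$, so $p(a_k)>1/2$. The points $r_k=a_k/p(a_k)\in B$ satisfy
$$\|r_k-b_k\|\le\kappa|1-p(a_k)|+2\delta\le\delta_0$$
and
$$\theta\Big(\sum_kr_k\Big)\le2\theta(g_N+\eta e)\le2\theta(c'(z^N))+2\eta\le2\eta.$$
Thus $r:\Gamma_N(\epsilon/2)\to\Gamma_N(2\eta)$ is triangular with displacement at most $\delta_0$. Since $\eta$ can be arbitrarily small, this contradicts (∗). □

## 4 Necessary and sufficient conditions on the cone for (GVEP)

We begin with the retraction lemma needed for definable cones. The use of the finite length of bounded definable curves comes from [10]. Here the curve is chosen one coordinate at a time.

**Lemma 4.1** *Let $\Gamma\subset\mathbb R^m$ be nonempty, compact and definable, and let $\delta>0$. There are an open set $W\supset\Gamma$ and a continuous mapping $r:W\to\Gamma$ such that, for each $i$, $|r_i(u)-u_i|\le\delta$ and $r_i(u)$ depends only on $u_1,\dots,u_i$.*

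*Proof* By Lemma 2.3(iii), $\Gamma$ is the zero set of a definable $C^1$ function $F\ge0$. After adding $\max\{|u|^2-R^2,0\}^2$ with $R$ large, we may assume that $\{F\le1\}\subset\operatorname{int}I^m$ for a compact interval $I$. Call $a>0$ *sufficient at $t$* if
$$\forall u_1\in I\ \exists v_1\in(-a,a)\ \cdots\ \forall u_m\in I\ \exists v_m\in(-a,a):\quad F(u)\ne t\ \text{ or }\ \langle\nabla F(u),v\rangle>1. \tag{4}$$
This is a definable condition, and it is preserved when $a$ increases.

*Step 1: an integrable sufficient bound.* We claim that if $a(t)>0$ is definable and is not sufficient at $t$ for any small $t>0$, then $a$ is integrable near $0$.

Suppose that it is not integrable. The negation of (4) begins with $\exists u_1$, and Lemma 2.3(ii) gives a definable witness $u_1(t)\in I$. Near $0$, this function is bounded, monotone and $C^1$, so $|u_1'|$ is integrable. The definable set $\{t:2|u_1'(t)|\ge a(t)\}$ therefore contains no interval $(0,t_1)$, and so it misses one. For small $t$ we may thus substitute $v_1=2u_1'(t)$ in the negation of (4) and choose a definable witness $u_2(t)$.

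After $m$ such steps we have a $C^1$ curve satisfying
$$F(u(t))=t,\qquad\langle\nabla F(u(t)),2u'(t)\rangle\le1$$
for small $t$. By the chain rule the inner product equals $2$. This contradiction proves the claim.

Let $V(t)$ be the infimum of the numbers $a\ge1$ that are sufficient at $t$. The claim, applied to $1/t$, and Lemma 2.3(i) show that $V$ is finite near $0$. Either $V\le2$ near $0$, or $V>2$ near $0$ and the claim applies to $V/2$. In both cases $V$ is integrable near $0$. Put $A=V+1$. For some $t_0\in(0,1]$, the function $A$ is continuous on $(0,t_0]$, $A(t)$ is sufficient at each $t$ in this interval, and
$$\int_0^{t_0}A(t)\,dt\le\delta. \tag{5}$$

*Step 2: a triangular vector field.* Let $O_i\subset(0,t_0]\times I^i\times\mathbb R^i$ consist of the tuples $(t,u_1,\dots,u_i,v_1,\dots,v_i)$ for which $|v_j|<A(t)$ for $j\le i$ and the remaining part of (4) holds with $a=A(t)$. Thus $O_0=(0,t_0]$.

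The set $O_m$ is relatively open, and its sections in the $v$-variables are convex. A tuple belongs to $O_{i-1}$ exactly when, for every $u_i\in I$, some $v_i$ extends it to a tuple in $O_i$. This operation preserves convexity of the sections. It also preserves openness, because $I$ is compact. Hence every $O_i$ has both properties.

Applying Lemma 2.2 successively for $i=1,\dots,m$, we obtain locally Lipschitz functions $v_i(t,u_1,\dots,u_i)$ on $(0,t_0]\times I^i$ such that
$$|v_i|<A(t),\qquad\langle\nabla F(u),v(t,u)\rangle>1\quad\text{whenever }F(u)=t. \tag{6}$$

*Step 3: the flow.* Put $W=\{F<t_0\}$. For $u^0\in W$, solve $u'=v(t,u)$ backward in time from $u(t_0)=u^0$.

We have $F(u(t))<t$ throughout. Indeed, at the largest time at which equality held, $F(u(t))-t$ would have positive derivative by (6), although it is negative at later times. So the solution stays in a compact subset of $\operatorname{int}I^m$ and exists on $(0,t_0]$.

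By (5) and (6), the limit $r(u^0)=\lim_{t\downarrow0}u(t)$ exists uniformly in $u^0$. Thus $r$ is continuous, takes values in $\Gamma$, and moves each coordinate by at most $\delta$. The first $i$ equations form a closed system with unique solutions, so $r_i(u^0)$ depends only on $u^0_1,\dots,u^0_i$. □

We can now state the main results.

**Theorem 4.1** *For a finite-dimensional cone $C$ as in Section 2, the following are equivalent.*

(a) *$C$ is facially stable.*

(b) *For all $L,\delta>0$ there is $\epsilon>0$ with the following property. If $X$ is a metric space, $\lambda=(\varphi,G)\in\Lambda(X)$, $\sup\|\varphi\|\le L$, $x\in f(\lambda)$ and $\Phi(\lambda,x)\le\epsilon$, then $x\in E(\lambda')$ for some $\lambda'=(\varphi',G)\in\Lambda(X)$ with $\rho(\lambda',\lambda)\le\delta$.*

(c) *For every metric space $X$, every GH-wp problem in $\Lambda(X)$ is feasibly G-wp.*

(d) *For every closed subset $X$ of a Euclidean space, every H-wp problem $\lambda\in\Lambda(X)$ with $f(\lambda)=X$ is LP-wp.*

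(e) *For every $m$, every $\lambda\in\Lambda_c(\mathbb R^m)$ which satisfies $f(\lambda)=\mathbb R^m$ and is H-wp relative to $\Lambda_c$ is LP-wp.*

*Proof* (a) ⇒ (b). It suffices to obtain $\rho(\lambda',\lambda)\le5\delta$. Let $\epsilon_0$ be given by Lemma 3.1 for $M=L+1$ and $\delta$, and put $\epsilon=\min\{\epsilon_0/2,\delta,1\}$.

Since $\varphi$ is $C$-usc and $\varphi(x,x)=0$, there is $\sigma>0$ such that
$$c(y):=\epsilon e-\varphi(x,y)\gg0\quad\text{on }Z=\{y\in G(x):d(x,y)\le\sigma\}.$$
The mapping $c$ is $C$-lsc, with $\|c\|\le M$, $\theta\circ c\le2\epsilon$ and $p(c(x))=\epsilon$. Lemma 3.1 gives a $C$-lsc mapping $c':Z\to\partial C$ with $c'(x)=0$ and $\|c'(y)+\varphi(x,y)\|\le2\delta$. Define
$$\psi(y)=\begin{cases}-c'(y)+3\delta\sigma^{-1}d(x,y)e,&y\in Z,\\ \varphi(x,y)+\epsilon e,&y\in G(x)\setminus Z.\end{cases}$$
When $d(x,y)=\sigma$, the first expression dominates the second. So $\psi$ is $C$-usc on $G(x)$ by Lemma 2.1(iv). Moreover,
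$$\psi(x)=0,\qquad\theta(-\psi(y))\le0,\qquad-2\delta e\le\psi(y)-\varphi(x,y)\le5\delta e.$$

Let $\varphi'(x,y)=\psi(y)$ for $y\in G(x)$. Put $\varphi'=0$ on the diagonal and $\varphi'=\varphi-2\delta e$ at all remaining points of $X\times X$. By Lemma 2.1(iii) and (iv), $\varphi'$ is $C$-usc. The point $x$ solves $\lambda'=(\varphi',G)$, so $\lambda'\in\Lambda(X)$, and $\rho(\lambda',\lambda)\le5\delta$.

(b) ⇒ (c). Let $\lambda_n\to\lambda$, $x_n\in f(\lambda_n)$ and $\Phi(\lambda_n,x_n)\to0$. The bifunctions are uniformly bounded. By (b), for large $n$ there are problems $\lambda_n'$ with $x_n\in E(\lambda_n')$ and $\rho(\lambda_n',\lambda_n)\to0$. Now apply GH-wp to $\lambda_n'\to\lambda$.

(c) ⇒ (d). If $f(\lambda)=X$, any sequence $x_n\in E(\lambda,\epsilon_n)$ with $\epsilon_n\to0$ is feasible. By (c), each of its subsequences has a further subsequence converging to the unique solution.

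(b) ⇒ (e). The two preceding arguments apply within $\Lambda_c$, because (b) leaves $G$ unchanged.

For the remaining implications, suppose that (a) fails. Take $m,L,\delta$ and $c_\epsilon$ from Lemma 3.2, and let $D$ be the closed Euclidean unit ball of $\mathbb R^m$.

*Failure of* (e). Let $X=\mathbb R^m$ and $G(x)=x+D$. Choose points $x_n$ with $|x_n|=n$, $n\ge0$. Put
$$\varphi(x_0,y)=0,\qquad\varphi(x_n,y)=-c_{1/n}(y-x_n)\quad(n\ge1).$$
Let $\varphi=0$ on the diagonal and $\varphi=-Le$ elsewhere. By Lemma 2.1(iii) and (iv), $\varphi$ is $C$-usc. Since $x_0$ is a solution, $\lambda=(\varphi,G)\in\Lambda_c(\mathbb R^m)$.

Let $\lambda'=(\varphi',G')\in\Lambda_c(\mathbb R^m)$ with $\rho(\lambda',\lambda)<\delta$. Comparison of support functions gives $G'(x)\supset x+\frac12D$. If $x$ is none of the $x_n$, then $\theta(-\varphi'(x,y))\ge L-\delta>0$ for $y\ne x$, so $x\notin E(\lambda')$. If $x_n\in E(\lambda')$ with $n\ge1$, then $c'(z)=-\varphi'(x_n,x_n+z)$ satisfies (2) on $\frac12D$ with $\epsilon=1/n$, which is impossible.

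Hence $E(\lambda')=\{x_0\}$, and $\lambda$ is H-wp relative to $\Lambda_c$. But $x_n\in E(\lambda,1/n)$ and $|x_n|\to\infty$.

*Failure of* (d). Perturbations of $G$ may now have nonconvex values, so we use a space whose topology forces them to retain a ball.

Choose a continuous $\gamma:\mathbb R\to D$ such that $\{\gamma(k):k\in\mathbb N\}$ is dense in $D$. In $\mathbb R^m\times\mathbb C\times\mathbb C$, put
$$\omega(t)=\exp(2\pi it),\qquad q(t)=\Big(\gamma(t),\omega(t),\frac1{t+i}\Big),\qquad P=(D\times S^1\times\{0\})\cup q(\mathbb R).$$
The set $P$ is compact, and $q$ is a homeomorphism onto an open subset of $P$. Call the level sets of the second coordinate *fibers*. They vary upper semicontinuously by compactness. They also vary lower semicontinuously, because every point of $P$ lies on a continuous local section over $S^1$.

Let $X$ consist of a point $x_0$ and translates $P_1,P_2,\dots$ of $P$, all at mutual distances at least $1$. Then $X$ is closed. Put $G(x_0)=\{x_0\}$, and for $x\in P_n$ let $G(x)$ be the fiber of $P_n$ through $x$. Let $x_n\in P_n$ correspond to $(0,1,0)$.

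If $y\in G(x_n)$ corresponds to $(z,1,\zeta)\in P$, put $\varphi(x_n,y)=-c_{1/n}(z)$. Let $\varphi=0$ on the diagonal and $\varphi=-Le$ elsewhere. As before, $\lambda=(\varphi,G)\in\Lambda(X)$, $f(\lambda)=X$, and the points $x_n\in E(\lambda,1/n)$ have no convergent subsequence.

It remains to show that $E(\lambda')=\{x_0\}$ whenever $\lambda'=(\varphi',G')\in\Lambda(X)$ and $\rho(\lambda',\lambda)<\delta$. Fibers have diameter at least $2$, so $G'(x)$ is not a singleton for $x\ne x_0$. As above, every solution of $\lambda'$ is therefore one of the $x_n$.

Suppose that $x_n\in E(\lambda')$ with $n\ge1$. Since $\varphi(x_n,\cdot)=-Le$ outside $G(x_n)$, we must have
$$G'(x_n)\subset G(x_n). \tag{7}$$
Identify $P_n$ with $P$, and set
$$H(t)=G'(0,\omega(t),0)\subset P,\qquad T=\{t:H(t)\cap q([t-\tfrac12,t+\tfrac12])\ne\emptyset\}.$$

The set $T$ is closed by continuity of $H$. The second coordinates of points of $H(t)$ are within $1/4$ of $\omega(t)$, so $q(t\pm\frac12)\notin H(t)$. Since $q$ is an open mapping and $H$ is lower semicontinuous, $T$ is also open. Finally, $H(0)$ contains a point within $1/4$ of $q(0)$. Its third coordinate shows that this point is $q(s)$ with $|s|/\sqrt{1+s^2}<1/4$. Hence $0\in T$, and so $T=\mathbb R$.

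For an integer $k$ we have $H(k)=G'(x_n)$. Together with $k\in T$ and (7), this gives $q(k)\in G'(x_n)$. Taking closures, we get $D\times\{1\}\times\{0\}\subset G'(x_n)$. Then $c'(z)=-\varphi'(x_n,(z,1,0))$ satisfies (2) on $D$ with $\epsilon=1/n$, a contradiction. □

**Theorem 4.2** *The cone $C$ is facially stable in each of the following cases:*

(1) *$C$ is definable;*

(2) *the relative boundary $\partial B$ contains no segment;*

(3) *$\dim Y\le3$.*

*Proof* If $\dim Y=1$, then $\Gamma_N(\epsilon)=\emptyset$ for $\epsilon<1$, and there is nothing to prove. Let $\dim Y=n+1\ge2$ and $\Pi=\{p=1\}$. By compactness, every neighborhood of $\Gamma_N$ contains some $\Gamma_N(\epsilon)$ with $\epsilon>0$.

We use the following consequence of Lemma 4.1. Suppose that a homeomorphism $J:\Pi\to\mathbb R^n$, applied to each entry, carries a nonempty compact set $\Gamma'\subset\Pi^N$ to a definable set. Then for every $\delta>0$ there is a triangular mapping of displacement at most $\delta$ from a neighborhood of $\Gamma'$ in $\Pi^N$ into $\Gamma'$. This follows by conjugation, since $J^{-1}$ is uniformly continuous on bounded sets.

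(1) Take $J$ affine and $\Gamma'=\Gamma_N$.

(2) Take a radial homeomorphism $J$ carrying $\partial B$ onto the unit sphere. Here $\Gamma_N$ equals $\Delta_N=\{(b,\dots,b):b\in\partial B\}$, whose image is semialgebraic.

(3) By (2), only the case of a planar base $B$ remains. Call the maximal nondegenerate segments of $\partial B$ its *sides*. Their lengths have finite sum, and $\Gamma_N$ is the union of $\Delta_N$ and the sets $I^N$, where $I$ is a side.

Given $\delta>0$, call a side *long* if its length is at least $\delta$, and *short* otherwise. Put
$$\Gamma'=\Delta_N\cup\bigcup_{I\text{ long}}I^N\subset\Gamma_N.$$
There are finitely many long sides, and the radial homeomorphism carries them to circular arcs. So the image of $\Gamma'$ is semialgebraic. Take a triangular mapping $r:W\to\Gamma'$ of displacement at most $\delta$, with $W\supset\Gamma'$ open in $\Pi^N$.

On $\Gamma_2$, define $g(a,b)=b$ on $\bigcup_{I\text{ long}}I^2$, and $g(a,b)=a$ on $\Delta_2\cup\bigcup_{I\text{ short}}I^2$. Both sets are closed, since only finitely many sides exceed any positive length. They meet only in $\Delta_2$, so $g$ is continuous. Extend it to a continuous mapping $B^2\to\Pi$ by Tietze's theorem.

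The triangular mapping
$$Q(b)=(g(b_1,b_1),\dots,g(b_1,b_N))$$
sends $\Gamma_N$ into $\Gamma'$ and moves each entry there by less than $\delta$. For small $\epsilon$, it therefore sends $\Gamma_N(\epsilon)$ into $W$ with displacement at most $\delta$. Thus $r\circ Q:\Gamma_N(\epsilon)\to\Gamma_N$ has displacement at most $2\delta$. □

The bound on the dimension is sharp. The following example places a topologist's sine curve in the family of boundary segments of $B$.

**Theorem 4.3** *There is a closed, convex, pointed cone in $\mathbb R^4$, with nonempty interior, which is not facially stable.*

*Proof* Let $w(s)=3\sin(1/s)$ and $\chi(t)=\max\{|t|-1,0\}^4$. On $R=[-1,1]\times[-5,5]$, define
$$g(s,t)=s^6\chi(t-w(s))\quad(s\ne0),\qquad g(0,t)=0.$$
For $s\ne0$,
$$g_{tt}=s^6\chi'',\qquad g_{st}=6s^5\chi'-s^6w'\chi'',$$
$$g_{ss}=30s^4\chi-12s^5w'\chi'-s^6w''\chi'+s^6(w')^2\chi''.$$
Since $w'=O(s^{-2})$ and $w''=O(s^{-4})$, all derivatives of order at most two are $O(s^2)$. Thus $g$ is $C^2$.

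On $[-8,8]$ we have $|\chi'|\le3\chi''$, whence $|g_{st}|\le21s^4\chi''$. There is therefore a constant $K>0$ with $|g_{ss}|\le K$ and $g_{st}^2\le Kg_{tt}$. The Hessian of $Ks^2+g$ is then positive semidefinite, so
$$F(s,t)=(K+1)s^2+g(s,t)$$
and $F-s^2$ are both convex. Consequently:

(∗∗) If $F$ is affine on a nondegenerate segment, then $s$ is constant on it. If this constant is nonzero, then $|t-w(s)|\le1$ on the segment.

Put $M=1+\max_RF$ and
$$B=\{(s,t,u):(s,t)\in R,\ F(s,t)\le u\le M\}.$$
Identify $B$ with $B\times\{1\}\subset\mathbb R^4$. Let $C$ be the cone it generates, $p$ the last coordinate, and $e$ a relative interior point of $B$. If $C$ were facially stable, there would be $\epsilon>0$ and a continuous mapping $r:\Gamma_2(\epsilon)\to\Gamma_2$ changing each coordinate by at most $1/4$.

Let $w_j(s)=w(s)$ for $|s|\ge1/(j\pi)$, and $w_j(s)=0$ otherwise. This function is continuous. For $|s|\le1/2$, set
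$$b^\pm(s)=\big(s,\ w_j(s)\pm1,\ F(s,w_j(s)\pm1)\big).$$
The pair $(b^-(s),b^+(s))$ belongs to $\Gamma_2$ when $|s|\ge1/(j\pi)$. For the other values of $s$, it approaches $((0,-1,0),(0,1,0))\in\Gamma_2$ uniformly as $j\to\infty$. Fix $j$ so large that the whole path lies in $\Gamma_2(\epsilon)$. Denote the entries of its image under $r$ by $(\sigma^\pm(s),t^\pm(s),u^\pm(s))$.

The midpoint of these two entries lies in $\partial B$. Since $|\sigma^\pm|<1$, $|t^\pm|<5$ and $u^\pm<M$, it lies on the graph of $F$. By convexity, $F$ is affine on the segment joining $(\sigma^-,t^-)$ to $(\sigma^+,t^+)$. This segment is nondegenerate because $t^+-t^-\ge3/2$. By (∗∗), $\sigma^-=\sigma^+=:\sigma$ and
$$|t^+(s)-w(\sigma(s))|\le1\quad\text{whenever }\sigma(s)\ne0.$$

We have $\sigma(-1/2)<0<\sigma(1/2)$. Let $s_0$ be the last zero of $\sigma$. In every right neighborhood of $s_0$, the function $w\circ\sigma$ takes both values $3$ and $-3$. So $t^+$ takes values at least $2$ and at most $-2$ there, contradicting its continuity. □

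Theorems 4.1–4.3 give the following.

**Corollary 4.1**

(1) *Let $C$ be definable, or let $\dim Y\le3$. On every metric space, a problem is GH-wp if and only if it is feasibly G-wp. Every H-wp problem with $f(\lambda)=X$ is LP-wp.*

(2) *There are a cone in $\mathbb R^4$, a closed subset $X$ of a Euclidean space, and a problem $\lambda\in\Lambda(X)$ with $f(\lambda)=X$ which is H-wp but not LP-wp.*

Finally, we return to (GEP), where the familiar truncation argument gives the exact form of Theorem 4.1(b).

**Corollary 4.2** *For (GEP), if $\lambda=(\varphi,G)\in\Lambda(X)$ and $x\in f(\lambda)$, then*
$$\min\{\rho(\lambda',\lambda):\lambda'=(\varphi',G)\in\Lambda(X),\ x\in E(\lambda')\}=\Phi(\lambda,x).$$

*Proof* Any admissible $\varphi'$ is nonnegative on $\{x\}\times G(x)$, which gives the lower bound. It is attained by
$$\varphi'=\varphi+\min\{\Phi(\lambda,x),\max\{0,\theta(-\varphi)\}\}\,e. \tag{8}$$
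In the scalar case this is a continuous nondecreasing function of $\varphi$, so it is upper semicontinuous. □

**Remark 4.1** If $\varphi$ is continuous, formula (8) works for every cone. If $X$ is compact, every H-wp problem is LP-wp by [7, Theorem 4.2]. So any example as in Corollary 4.1(2) needs both a discontinuous bifunction and a noncompact space.
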